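# The Non-adaptive Oracle Complexity of Testing Geometric Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S\subseteq\mathbb R^n$ be a compact set of positive volume, available through uniform random points and membership queries. Rademacher and Vempala showed that $(cn/\epsilon)^n$ oracle calls suffice to distinguish convex sets from sets that differ from every convex set in volume more than $\epsilon\operatorname{vol}(S)$. Their algorithm is non-adaptive: it chooses all its membership queries from the random points, before seeing any answer. We give a non-adaptive algorithm that makes $(n/\epsilon)^{O(\sqrt n\log n)}$ calls in total. We also prove that every non-adaptive algorithm needs $e^{\Omega(\sqrt n)}$ calls when $\epsilon\le1/5$. For fixed $\epsilon\le 1/5$, the exponent is thus determined up to a factor $O(\log^2n)$. Both results allow two-sided error and count oracle calls, not computation time.

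## 1 Introduction

How much of a set must one see to be confident that it is nearly convex? Rademacher and Vempala [1] posed this question for a set $S\subseteq\mathbb R^n$ given by a membership oracle and a random oracle, with distance measured relative to $\operatorname{vol}(S)$. Their main theorem answers it with $(cn/\epsilon)^n$ random points. The convex hull of that many points approximates any convex $S$, and one batch of membership queries checks the approximation.

We know of no published improvement of this bound. The published lower bounds in this model concern particular algorithms: the test along random lines [1], and the segment and convex hull tests studied by Blais and Bommireddi [2]. More is known when distance is absolute Gaussian measure. There, for fixed $\epsilon$, convex sets can be learned and tested with $2^{\tilde O(\sqrt n)}$ labeled samples [3, 4], and polynomial lower bounds hold for one-sided and for non-adaptive testers [5]. Those algorithms rely on a known reference measure. In the model of [1], the reference measure is the unknown set itself.

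We show that $(n/\epsilon)^{O(\sqrt n\log n)}$ oracle calls suffice, again with a single batch of membership queries (Theorem 8). The algorithm does not learn $S$. It uses the random points to find a convex body $D$ that contains most of $S$ and, if $S$ is convex, has volume at most $(n/\epsilon)^{O(\sqrt n\log n)}\operatorname{vol}(S)$. It then runs a local test inside $D$ at very high accuracy. It makes more membership queries than the algorithm of [1], but fewer calls in total for all large $n$ and all $\epsilon$.

We then show that $\sqrt n$ is the right exponent up to logarithms. Every algorithm that asks its membership queries in one batch needs $e^{\Omega(\sqrt n)}$ calls for $\epsilon\le1/5$ (Theorem 14). Unlike the bounds of [1, 2], this holds however the queries are computed from the random points.

Several ideas come from earlier work. The analysis of the local test adapts the transport computation of Cordero-Erausquin [6]. Truncation of Hermite expansions was applied to convex sets in [3]; we apply it to a parametrization of the body. That parametrization combines two constructions. One is the entropic approach to Caffarelli's theorem [7, 8], to which we add a discrete analogue of Kolesnikov's curvature bound for Hessian metrics [9]. The other is the heat flow map [10], controlled by covariance estimates as in [11]. The lower bound uses random halfspaces at the scale of Nazarov's construction [12], as do [3, 4, 5], and a comparison with a planted distribution, as in [13].

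## 2 Preliminaries

Throughout, $n\ge2$, $B_n$ is the unit ball, $\gamma$ is the standard Gaussian measure, and $G\sim\gamma$. The letters $c,C$ denote positive absolute constants. We write $\mu_S$ for the uniform distribution on $S$, and $W_1$ for the Wasserstein distance. A convex body $K$ is *isotropic* if $\mu_K$ has mean zero and covariance $I$. Its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. The results that we quote are stated in the appendix as (A1)–(A6).

**Definition 1.** A compact set $S$ of positive volume is *$\epsilon$-convex* if $\operatorname{vol}(S\Delta K)\le\epsilon\operatorname{vol}(S)$ for some convex $K$. An *$\epsilon$-tester* receives independent points from $\mu_S$ and may ask whether points of its choice lie in $S$. With probability at least $3/4$, it outputs YES if $S$ is convex and NO if $S$ is not $\epsilon$-convex. It is *non-adaptive* if its membership queries depend only on the random points and its own coins. Its complexity is the worst-case number of calls to the two oracles.

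## 3 A Subexponential Algorithm

### 3.1 The Case of a Known Enclosing Body

Let $P\ge10n$. Let $D$ be a known convex body that contains a unit ball and satisfies $0\in D\subseteq PB_n$. Let $A\subseteq D$ be compact. For a unit vector $u$, let $r(u)$ be the larger of $1/P$ and the length of $\{t\ge0:tu\in A\}$. Put
$$f(x)=\frac{|x|}{r(x/|x|)},\qquad F(x)=\mathbb E f(x+\sigma G),\qquad \sigma=P^{-5},\qquad Q=P^{20},$$
with $f(0)=0$. Let $\rho=e^{-W}$ be the probability density with
$$W(x)=\frac{|x|^2}{2P^2}+P^2\,\mathbb E\operatorname{dist}\Big(x+\frac{G}{P\sqrt n},D\Big)^2+\text{const}.$$
The absolute constant $a$ below comes from Lemma 2.

> **Local algorithm**
>
> INPUT: $P$, $D$, and a membership oracle for $A$.
>
> 1. Draw $Q^{a+1}$ points from $\rho$. Query each point $x$, and estimate $f(x)$, $F(x)$ and $\nabla^2F(x)$ within $Q^{-a}/4$, the last in operator norm.
> 2. Output NO if the estimates at some $x$ satisfy one of the following, and YES otherwise.
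>    - (i) $x\in A$ and $f(x)>1+P^{-3}$, or $x\in D\setminus A$ and $f(x)<1-P^{-3}$.
>    - (ii) $|f(x)-F(x)|>P^{-3}$.
>    - (iii) $\lambda_{\min}(\nabla^2F(x))<-Q^{-a}/2$.

We estimate $r(u)$ by querying random points of the segment $[0,Pu]$. We estimate $F(x)$ and $\nabla^2F(x)=\sigma^{-2}\mathbb E[f(x+\sigma G)(GG^T-I)]$ by averaging such estimates. With $k$ samples at each level, the mean square error is at most $P^{C}(1+|x|)^2/k$. By Chebyshev's inequality, $P^{O(1)}$ queries make all estimates accurate with probability $0.995$. No query depends on an earlier answer.

The analysis rests on the following passage from local to global convexity.

**Lemma 2.** *There is an absolute integer $a\ge7$ with the following property. Let $Q\ge10n$. Let $\rho=e^{-W}$ be a smooth probability density with $Q^{-1}I\preceq\nabla^2W\preceq QI$ and $|\nabla W(0)|\le Q$. Let $F$ be smooth, with $\|\nabla^jF(x)\|\le Q(1+|x|)$ for $j=1,2,3$. If*
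$$\rho\{x:\lambda_{\min}(\nabla^2F(x))<-Q^{-a}\}\le Q^{-a},$$
*then $\mathbb E_\rho|F-h|\le1/Q$ for some convex function $h$.*

*Proof.* Put $\lambda=Q^{-7}$, $\tau=Q^{-a/4}$ and $V(x)=\nabla F(x)+2\lambda x$. Call $x$ *good* if $\nabla V(x)\succeq\lambda I$. The other points have measure at most $Q^{-a}$.

Let $X\sim\rho$ and $\xi\sim\gamma$ be independent, and let $\Theta=V(X)+\tau\xi$. Its density $q$ is a Gaussian convolution, so $-\nabla^2\log q\preceq\tau^{-2}I$. By (A5), the Brenier map $\nabla\psi$ from $q$ to $\rho$ is $(\sqrt Q/\tau)$-Lipschitz. Let $T=\nabla\psi(\Theta)$, which has law $\rho$.

In this proof $C$ does not depend on $a$, and $\Pi$ stands for $(Q(1+|X|+|\xi|+|T|))^C$. Strong convexity of $W$ gives $\mathbb E|X|^2\le4Q^4$ and $\mathbb E\Pi^2\le Q^C$.

For fixed $\xi$, the vector $T$ is a locally Lipschitz function of $X$, with Jacobian $J=\nabla^2\psi(\Theta)\nabla V(X)$ almost surely. Integration by parts in $X$ shows that
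$$Y=\operatorname{tr}J-n-\langle\nabla W(X),T-X\rangle$$
has mean zero.

If $X$ is good, then $J$ is a product of two positive semidefinite matrices, so its eigenvalues are nonnegative. By $t-1\ge\log t$ and the Monge–Ampère equation,
$$\operatorname{tr}J-n\ge\log\det J=W(T)+\log\big(q(\Theta)\det\nabla V(X)\big).\tag{1}$$

In the integral
$$q(\Theta)=(2\pi\tau^2)^{-n/2}\int e^{-W(x')-|\Theta-V(x')|^2/2\tau^2}\,dx',$$
substitute $x'=X+\tau\nabla V(X)^{-1}(\xi-z)$, and write $(\Theta-V(x'))/\tau=z+e$. By Taylor's theorem, $|e|$ and $|W(x')-W(X)|$ are at most $\tau\Pi(1+|z|)^C$. Jensen's inequality gives
$$\log\big(q(\Theta)\det\nabla V(X)\big)=\log\mathbb E_{z\sim\gamma}\,e^{-W(x')+|z|^2/2-|z+e|^2/2}\ge-W(X)-\tau\Pi.$$
With (1) and strong convexity, this yields $Y\ge|T-X|^2/(2Q)-\tau\Pi$ when $X$ is good. For all $X$, the Lipschitz bound gives $Y\ge|T-X|^2/(2Q)-\Pi/\tau$. Taking expectations and using Cauchy–Schwarz,
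$$\mathbb E|T-X|^2\le Q^C(\tau+Q^{-a/2}/\tau)=2Q^{C-a/4}.$$

The convex conjugate $\psi^*$ is finite at $T$ almost surely, hence everywhere, and $\nabla\psi^*(T)=\Theta$ almost surely. Therefore
$$\mathbb E_\rho|\nabla\psi^*-V|\le\tau\sqrt n+\mathbb E|V(X)-V(T)|\le Q^{C-a/8}.$$
By the Poincaré inequality in (A5), some $h=\psi^*+\text{const}$ is within $Q^{C-a/8}$ of $F+\lambda|x|^2$ in $L^1(\rho)$. Since $\lambda\mathbb E|X|^2\le4Q^{-3}$, a large $a$ completes the proof. □

**Theorem 3.** *The local algorithm makes $P^{O(1)}$ non-adaptive queries. With probability at least $0.99$, it outputs YES if $A$ is convex and contains $P^{-1}B_n$, and NO if $\operatorname{vol}(A\Delta K)>\operatorname{vol}(D)/P$ for every convex $K$.*

*Proof.* Assume that all estimates are accurate. In the first case $f=\|\cdot\|_A$ is convex and $P$-Lipschitz. So $F$ is convex and $|f-F|\le P\sigma\sqrt n\le P^{-3.5}$. None of (i)–(iii) occurs.

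For the second case, call $x$ *suspicious* if its exact values satisfy (i) or (ii) with $2P^{-3}$ in place of $P^{-3}$, or (iii) with $Q^{-a}$ in place of $Q^{-a}/2$. Drawing a suspicious point leads to NO. So it suffices to prove that these points have $\rho$-measure greater than $Q^{-a}$.

Suppose they do not. Since $0\le f(x)\le P|x|$, differentiating the Gaussian kernel gives $\|\nabla^jF(x)\|\le3P^{16}(1+|x|)$ for $j\le3$. Also $P^{-2}I\preceq\nabla^2W\preceq3P^2I$ and $|\nabla W(0)|\le2P$. Take $h$ from Lemma 2 and let $K=D\cap\{h\le1\}$. Every point of $A\Delta K$ is suspicious, or has $|F-h|>P^{-3}$, or has $|f-1|\le3P^{-3}$.

Without its additive constant, $W$ is at most $3/2$ on $D$ and at least $P^2\operatorname{dist}(x,D)^2$ everywhere. Together with $\operatorname{vol}(D+tB_n)\le e^{nt}\operatorname{vol}(D)$, this gives $\mu_D\le9\rho$. As $f$ is homogeneous, integration along rays gives $\mu_D\{|f-1|\le t\}\le2nt$. Hence
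$$\mu_D(A\Delta K)\le9(Q^{-a}+P^3/Q)+6nP^{-3}\le1/P,$$
a contradiction. □

### 3.2 A Small Family of Enclosing Bodies

We will represent a convex body as the image of a Gaussian vector, and show that the low-degree part of this map suffices to enclose most of the body. The first lemma constructs maps for the measures
$$\nu_y(dx)\propto e^{\langle y,x\rangle-|x|^2/2}\,\mathbf 1_K(x)\,dx.$$

**Lemma 4.** *Let $K$ be a convex body and $0<\eta\le1$. There are smooth maps $\Phi_k:\mathbb R^n\times\mathbb R^n\to K$, $k\ge0$, whose Jacobians $H=\partial_g\Phi_k(y,g)$ and $J=\partial_y\Phi_k(y,g)$ satisfy*
$$H=H^T,\qquad0\prec H\preceq I,\qquad JJ^T\preceq16H.$$
*For each $y$, $\limsup_kW_1(\operatorname{law}\Phi_k(y,G),\nu_y)\le\sqrt{\eta n}$.*

*Proof.* Run Sinkhorn's iteration from $\varphi_0(x)=|x|^2/2$:
$$\psi_k(g)=\eta\log\int_Ke^{(\langle g,x\rangle-\varphi_k(x))/\eta+\langle y,x\rangle-|x|^2/2}\,dx,$$
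$$\varphi_{k+1}(x)=\eta\log\int e^{(\langle g,x\rangle-\psi_k(g))/\eta}\,d\gamma(g).$$
These functions are smooth, also in $y$. The normalized integrands define distributions of $X$ given $g$ and of $G$ given $x$. Set $\Phi_k(y,g)=\nabla\psi_k(g)=\mathbb E[X\mid g]\in K$.

We have $\nabla^2\psi_k=\operatorname{Cov}(X\mid g)/\eta\succ0$ and $\nabla^2\varphi_{k+1}=\operatorname{Cov}(G\mid x)/\eta$. As in [7], the two inequalities of (A4) give
$$\nabla^2\varphi_k\succeq\frac{I}{1+\eta}\ \Longrightarrow\ \nabla^2\psi_k\preceq I\ \Longrightarrow\ \nabla^2\varphi_{k+1}\succeq\frac I{1+\eta}.$$
Thus $H\preceq I$ for all $k$.

Let $u_k$ and $v_k$ be the derivatives of $\psi_k$ and $\varphi_k$ with respect to $y$ in a unit direction $e$. Then $v_0=0$ and
$$u_k(g)=\mathbb E[\eta\langle e,X\rangle-v_k(X)\mid g],\qquad v_{k+1}(x)=-\mathbb E[u_k(G)\mid x].$$
Put
$$\alpha_k=\sup_g|(\nabla^2\psi_k)^{-1/2}\nabla u_k|,\qquad\beta_k=\sup_{x\in K}|(\nabla^2\varphi_k)^{-1/2}\nabla v_k|.$$
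For any smooth $f$ we have $\nabla_g\mathbb E[f(X)\mid g]=\operatorname{Cov}(f(X),X\mid g)/\eta$. By Cauchy–Schwarz,
$$\big|(\nabla^2\psi_k)^{-1/2}\nabla_g\mathbb E[f(X)\mid g]\big|^2\le\operatorname{Var}(f(X)\mid g)/\eta.$$
The right side is at most $\eta^2$ for $f=\eta\langle e,\cdot\rangle$. By Brascamp–Lieb, it is at most $\beta_k^2$ for $f=v_k$. Hence $\alpha_k\le\beta_k+\eta$. The same argument for the other half-step gives
$$\beta_{k+1}^2\le\sup_g\,\langle(\nabla^2\psi_k+\eta I)^{-1}\nabla u_k,\nabla u_k\rangle\le\frac{\alpha_k^2}{1+\eta},$$
where we used $\nabla^2\psi_k\preceq I$. Since $(1+\eta)^{-1/2}\le1-\eta/4$, induction gives $\alpha_k\le4$. As $Je=\nabla u_k$, this says $\|H^{-1/2}J\|\le4$, that is, $JJ^T\preceq16H$.

Finally, let $\pi_k$ be the law of $(G,X)$ when $G\sim\gamma$ and $X$ is drawn given $G$ at step $k$. Let $m_k$ be its second marginal. To obtain $\pi_{k+1}$, one multiplies $\pi_k$ by $d\nu_y/dm_k$ and then corrects the first marginal in the same way. The first operation lowers $\mathrm{KL}(\gamma\otimes\nu_y\,\|\,\cdot)$ by $\mathrm{KL}(\nu_y\|m_k)$, and the second does not raise it. This divergence is finite at $k=0$, so $m_k\to\nu_y$ in total variation. The last claim follows because $K$ is bounded and $\mathbb E|X-\Phi_k(y,G)|^2\le\eta n$. □

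**Lemma 5.** *Let $K$ be isotropic and $0<\zeta\le1/2$. There is a smooth Lipschitz map $\Lambda:\mathbb R^n\times\mathbb R^n\to K$ such that, for independent $b,g\sim\gamma$, the law of $\Lambda(b,g)$ is within $\zeta$ of $\mu_K$ in $W_1$. Moreover, $\partial_g\Lambda$ is symmetric positive semidefinite, and the full Jacobian satisfies*
$$\nabla\Lambda\,\nabla\Lambda^T\preceq\kappa\,\partial_g\Lambda+\beta(b)I,\qquad\kappa=C\sqrt{\log n\,\log(n/\zeta)},\tag{2}$$
*where $\beta\ge0$ and $\mathbb E\beta\le\zeta$.*

*Proof.* Let $r^{-2}=C_1\log n\log(n/\zeta)$, with $C_1$ large. Let $X\sim\mu_K$ be independent of $G$, and let $U_t=tX+G$ for $0\le t\le r$. The laws of $U_t$ satisfy the continuity equation with the smooth, bounded, Lipschitz velocity field $u\mapsto\mathbb E[X\mid U_t=u]$. So the time-$r$ flow map $\Psi$ carries $\gamma$ to the law of $U_r$.

The Jacobian of the field is $t\Sigma_t$, where $\Sigma_t=\operatorname{Cov}(X\mid U_t=u)$. Thus, along a trajectory,
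$$\|\nabla\Psi\|\le\exp\int_0^rt\|\Sigma_t\|\,dt.$$
By (A1) and (A4), $\|\Sigma_t\|\le\min\{(n+1)^2,t^{-2}\}$, so $\|\nabla\Psi\|\le2(n+1)$ everywhere. The times with $\|\Sigma_t\|<2$ contribute at most $1$ to the integral. By (A3), the other times contribute at most $(n+1)^2e^{-c/r^2}$ in expectation. Hence
$$\gamma\{\|\nabla\Psi\|>e^2\}\le(n+1)^2e^{-c/r^2}.$$

Given $U_r=y$, the law of $rX$ is the measure $\nu_y$ of the body $rK$. Apply Lemma 4 to $rK$ and set $\Lambda(b,g)=\Phi_k(\Psi(b),g)/r$. By Fatou's lemma, the $W_1$ bound holds for small $\eta$ and large $k$. Also $\partial_g\Lambda=H/r$ and
$$\nabla\Lambda\,\nabla\Lambda^T=r^{-2}(H^2+J\nabla\Psi\nabla\Psi^TJ^T)\preceq r^{-2}(1+16\|\nabla\Psi\|^2)H.$$
This gives (2) with $\kappa=(1+16e^4)/r$ and $\beta=64(n+1)^2r^{-2}\mathbf 1\{\|\nabla\Psi\|>e^2\}$. For large $C_1$ we have $\mathbb E\beta\le\zeta$. □

For the rest of this section, let $\epsilon\le1/10$, $L=\log(n/\epsilon)$, $s=n^{-1/2}$ and $\zeta=(\epsilon/n)^{C_2}$, with $C_2$ large. Fix a map $\Lambda$ as in Lemma 5 for each isotropic body. Write
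$$\Lambda_u(w)=\mathbb E\,\Lambda\big(e^{-u}w+\sqrt{1-e^{-2u}}\,w'\big)$$
for its Ornstein–Uhlenbeck average, where $w'$ is standard Gaussian in $\mathbb R^{2n}$. By convexity, $\Lambda_u$ also takes values in the body. The purpose of (2) is to make the effect of this averaging on a gauge proportional to $u$. A Lipschitz bound alone would give $\sqrt u$.

**Lemma 6.** *Let $K,K'$ be isotropic bodies with maps $\Lambda,\Lambda'$. If $\|\Lambda_s-\Lambda_s'\|_{L^2}\le4\zeta$, then*
$$\mu_K((1+\delta)K')\ge1-\epsilon/16,\qquad\text{where }\delta=CL\log n/\sqrt n.$$

*Proof.* By (A1), the gauge $\|\cdot\|=\|\cdot\|_{K'}$ is $1$-Lipschitz. Let $M=\mathbb E\|G\|+\sqrt{2\log(1/\zeta)}$. Gaussian concentration gives $\mathbb E(\|G\|-M)_+\le\zeta$, and (A2) gives $\kappa M\le CL\log n$.

Put $\sigma=\sqrt\zeta$ and $N(x)=\mathbb E\|x+\sigma G\|$. This is a smooth convex function with
$$\|x\|\le N(x)\le\|x\|+\sigma\sqrt n,\qquad\langle\nabla N(x),g\rangle\le\|g\|,\qquad\nabla^2N\preceq I/\sigma.$$
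Let $\chi(t)=\sigma\log(1+e^{t/\sigma})$, so that $t_+\le\chi(t)\le t_++\sigma$ and $0\le\chi'\le1$. For $0\le u\le s$, define
$$F_u(x)=\chi\big(N(x)-1-\kappa M(s-u)\big).$$
Each $F_u$ is convex, with $\operatorname{tr}\nabla^2F_u\le2n/\sigma$.

The Jacobian of $\Lambda_u$ is $e^{-u}$ times an average of Jacobians of $\Lambda$. By Jensen's inequality, (2) therefore holds for $\Lambda_u$, with $\beta$ replaced by its Ornstein–Uhlenbeck average. Two Gaussian integrations by parts give
$$\begin{aligned}\frac d{du}\mathbb EF_u(\Lambda_u)&=\kappa M\,\mathbb E\chi'-\mathbb E\operatorname{tr}\big(\nabla^2F_u(\Lambda_u)\,\nabla\Lambda_u\nabla\Lambda_u^T\big)\\&\ge\kappa M\,\mathbb E\chi'-\kappa\,\mathbb E\operatorname{tr}\big(\nabla^2F_u(\Lambda_u)\,\partial_g\Lambda_u\big)-2n\sigma\\&=\kappa\,\mathbb E\big[\chi'\cdot(M-\langle\nabla N(\Lambda_u),g\rangle)\big]-2n\sigma\\&\ge-\kappa\zeta-2n\sigma.\end{aligned}$$

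Since $\Lambda_s'\in K'$, we have $\mathbb EF_s(\Lambda_s)\le4\zeta+\sigma\sqrt n+\sigma$. Integrating from $0$ to $s$ and using the $W_1$ bound, we get for $X\sim\mu_K$
$$\mathbb E(\|X\|-1-\kappa Ms)_+\le C(\kappa+n)\sqrt\zeta\le\frac\epsilon{16n},$$
provided $C_2$ is large. Markov's inequality gives $\|X\|\le1+\kappa Ms+1/n$ with probability at least $1-\epsilon/16$. □

**Proposition 7.** *There are a number $\Gamma=(n/\epsilon)^{O(\sqrt n\log n)}$ and a countable family $\mathcal D$ of convex bodies, of VC dimension at most $\Gamma$, with the following property. For every convex body $K$, some $D\in\mathcal D$ satisfies*
$$\mu_K(D)\ge1-\epsilon/8\qquad\text{and}\qquad\operatorname{vol}(D)\le\Gamma\operatorname{vol}(K).$$

*Proof.* By (A1), $\|\Lambda\|_{L^2}\le n+1$. Averaging multiplies the Hermite component of degree $j$ by $e^{-sj}$. So $\Lambda_s$ is within $\zeta$ of its part of degree at most $d=\lceil s^{-1}\log((n+1)/\zeta)\rceil$.

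These parts lie in a Euclidean ball of radius $n+1$ and dimension $k\le n(2n+1)^d=e^{O(\sqrt nL\log n)}$. Partition this ball into at most $(3(n+1)/\zeta)^k$ cells of diameter at most $2\zeta$. For each cell that occurs, choose one isotropic body as its representative.

Let $K$ be isotropic, with representative $K'$. Lemma 6 applies in both directions. It shows that $(1+\delta)K'$ contains all but an $\epsilon/16$ fraction of $K$, and that $\operatorname{vol}(K')\le2(1+\delta)^n\operatorname{vol}(K)$. Hence
$$\operatorname{vol}((1+\delta)K')\le2e^{2n\delta}\operatorname{vol}(K).$$

Replace each $(1+\delta)K'$ by the intersection of its supporting halfspaces with normals in an $n^{-C}$-net of the sphere. By (A1), this polytope has $n^{O(n)}$ facets and lies in $(1+1/n)(1+\delta)K'$. Let $\mathcal D$ consist of the images of these polytopes under invertible rational affine maps. By affine invariance and continuity, $\mathcal D$ has the enclosing property for every convex body.

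Membership of a given point in an affine image of one polytope is decided by $n^{O(n)}$ linear inequalities in the $n^2+n$ entries of the inverse map. So $\mathcal D$ cuts out at most $(3(n+1)/\zeta)^k(mn^{O(n)})^{n^2+n}$ subsets of any $m$ points. This is less than $2^m$ for some $m=e^{O(\sqrt nL\log n)}$. □

### 3.3 Arbitrary Sets

> **Enclosing algorithm**
>
> INPUT: $\epsilon\le1/10$, and random and membership oracles for $S$.
>
> 1. Draw $C\Gamma/\epsilon^2$ points from $S$. Among the members of $\mathcal D$ that contain at least a $1-\epsilon/4$ fraction of them, choose $D$ with volume at most twice the infimum. If this is impossible, output NO.
> 2. Draw one more point $o$, and output NO if $o\notin D$. Choose affine coordinates in which $o=0$ and $D$ is a translate of an isotropic body.
> 3. Query $C\Gamma$ uniform points of $D$. Output NO if the fraction that lie in $S$ is below $1/(4\Gamma)$.
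> 4. Return the answer of the local algorithm on $A=S\cap D$, with $P=1000n^2\Gamma/\epsilon$.

**Theorem 8.** *For all $n\ge2$ and $0<\epsilon\le1$, there is a non-adaptive $\epsilon$-tester that makes $(n/\epsilon)^{O(\sqrt n\log n)}$ oracle calls.*

*Proof.* We may assume $\epsilon\le1/10$. The enclosing algorithm makes $P^{O(1)}$ calls, and the queries of steps 3 and 4 can be asked in one batch.

By the Vapnik–Chervonenkis theorem, with probability $0.99$ all empirical fractions in step 1 are within $\epsilon/8$ of their true values. Assume this. Then any chosen $D$ has $\mu_S(D)\ge1-3\epsilon/8$. With probability $0.99$, step 3 passes if $\mu_D(A)\ge1/(3\Gamma)$ and outputs NO if $\mu_D(A)<1/(5\Gamma)$.

Suppose that $S$ is convex. By Proposition 7, step 1 has a candidate of volume at most $\Gamma\operatorname{vol}(S)$. Every candidate has volume at least $\operatorname{vol}(S)/2$. So $D$ exists, $\operatorname{vol}(D)\le2\Gamma\operatorname{vol}(S)$, and $\mu_D(A)\ge1/(3\Gamma)$.

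By (A1), $A$ has width at least $1/(3\Gamma)$ in every direction. By John's theorem, it contains a ball of radius $1/(6n\Gamma)$. Shrink $A$ toward the center of this ball by the factor $1-1/(100n)$. Every point of the resulting set is the center of a ball of radius $1/P$ inside $A$, and $o$ falls in this set with probability at least $0.95$. By Theorem 3, the output is YES with overall probability at least $0.9$.

Now suppose that $S$ is not $\epsilon$-convex. By the guarantee for step 3, we may assume $\mu_D(A)\ge1/(5\Gamma)$. A convex $K$ with $\operatorname{vol}(A\Delta K)\le\operatorname{vol}(D)/P$ would then satisfy
$$\operatorname{vol}(S\Delta K)\le(3\epsilon/8+5\Gamma/P)\operatorname{vol}(S)\le\epsilon\operatorname{vol}(S).$$
So there is no such $K$. By Theorem 3, the output is NO with overall probability at least $0.9$. □

## 4 Every Non-adaptive Tester Needs $e^{\Omega(\sqrt n)}$ Calls

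We construct two random convex bodies $K^+$ and $K^-$ that are exchanged by swapping two hidden colors. We first show that a non-adaptive algorithm cannot tell $K^+$ from $K^+\cup K^-$. We then show that the union is far from convex.

Throughout, $n$ is large. A quantity is *negligible* if it is at most $e^{-c\sqrt n}$, and an event is *almost certain* if its complement has negligible probability.

### 4.1 The Family of Sets: Two Colors of Halfspaces

Let $t$ be a standard exponential variable and $v$ an independent standard normal variable. Fix $C_0\ge3$ so large that
$$\mathbb E\big[t\,\mathbf 1\{v>C_0/2-2(t+1)/C_0\}\big]\le0.004.\tag{3}$$
Define the constants
$$b=0.99,\qquad p=\mathbb P(v\ge C_0),\qquad\nu=\frac p{1000C_0},\qquad\delta=\tfrac12e^{-4/\nu},\qquad w=3/\delta.$$
Put $\tau=n^{1/4}$, $M=10^{-5}\sqrt n/w$ and $\lambda=M/\mathbb P(v>\tau)$.

Take two independent Poisson processes on $\mathbb R^n$, *red* and *blue*, each of intensity $\lambda\gamma$. Let
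$$\phi_a(x)=\tau(\langle a,x\rangle-\tau)_+,\qquad R(x)=\frac1M\sum_{a\text{ red}}\phi_a(x),\qquad B(x)=\frac1M\sum_{a\text{ blue}}\phi_a(x).$$
Only points of the halfspace $A(x)=\{a:\langle a,x\rangle>\tau\}$ contribute. With $\ell(x)=n(1-|x|)/(wM)$, define
$$K^+=\{R+\max(B,b)\le\ell\},\qquad K^-=\{B+\max(R,b)\le\ell\},\qquad K^0=\{R+B\le\ell\}.$$
These are convex bodies in $B_n$. Membership of a given point in any of them is a decreasing event. Let $\pi(x)=\mathbb P(x\in K^+)=\mathbb P(x\in K^-)$, which depends only on $|x|$, and let $V=\int\pi$.

The *shell* is the set where $0\le\ell\le3$. There $\tau^2(1-|x|)\le3\cdot10^{-5}$. For $x$ in the shell, the expected number of points of one color in $A(x)$ lies in $[0.9999M,M]$. Given $a\in A(x)$, the value $t=\phi_a(x)$ has density proportional to $\exp(-(t+t^2/2\tau^2)/|x|^2)$. This law is stochastically dominated by the standard exponential law, converges to it, and has density at most $2$.

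It follows that $R(x)$ and $B(x)$ have means in $[0.999,1]$. By Bernstein's inequality, the contribution of any fixed region to either sum is almost certainly within any given positive constant of its mean. Since $\phi_a$ increases along rays, a point with $\ell>3$ is almost certainly in all three bodies.

Call $x$ *typical* if $b\le\ell(x)\le b+\delta$. Where $\ell<b$ we have $\pi=0$. Where $\ell\ge b$ we have $\pi\ge e^{-2M}$, since it suffices that $A(x)$ contain no points. Therefore
$$\int_{x\text{ not typical}}\pi\le\operatorname{vol}\{\ell>b+\delta\}\le e^{-\delta wM}\operatorname{vol}\{\ell\ge b\}\le e^{-M}V.\tag{4}$$

For a region $O$, let $\omega(O)=2\lambda\gamma(O)$ be its expected number of points. If $x,x'\in B_n$ make an angle $\theta>20^\circ$, then
$$\omega(A(x)\cap A(x'))\le CM\tau\,e^{\tau^2/2}\,e^{-\tau^2/(2\cos^2(\theta/2))},\tag{5}$$
which is negligible. This follows by projecting $a$ on $x/|x|+x'/|x'|$.

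**Lemma 9.** *Let $x_1,\dots,x_k\in B_n$, let $s_1,\dots,s_k$ be signs, and let $E$ be the event that $x_i\in K^{s_i}$ for all $i$. If $O$ contains $A(x_i)\cap A(x_j)$ for all $i\ne j$, then*
$$\prod_i\pi(x_i)\le\mathbb P(E)\le e^{k\omega(O)}\prod_i\pi(x_i),\qquad\mathbb P(E,\ O\text{ empty})\ge e^{-\omega(O)}\mathbb P(E).$$
*Moreover, $\operatorname{Var}(\operatorname{vol}K^\pm)/V^2$ is negligible.*

*Proof.* The two lower bounds follow from (A6), as does $\mathbb P(E)\le\mathbb P(E\mid O\text{ empty})$. Given that $O$ is empty, the $k$ events are independent, and the $i$th has probability at most $e^{\omega(O)}\pi(x_i)$.

For the variance, integrate the case $k=2$ with $O=A(x_1)\cap A(x_2)$. Always $\omega(O)\le2M$. Two independent uniform directions make an angle below $80^\circ$ with probability at most $e^{-cn}$, and otherwise (5) applies. □

**Lemma 10.** *Let $x$ be typical, and condition on $x\in K^+$. Then $R(x)\le\delta$ and $B(x)\le b+\delta$. Moreover, almost certainly:*

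1. *$B(x)>0.6$;*
2. *at least $M/2$ blue points have $\phi_a(x)\ge0.1$;*
3. *at most $\nu M$ red points lie in $A(x)$.*

*Proof.* The first two inequalities follow from the definitions.

The event $x\in K^+$ implies $R(x)\le\ell(x)-b$, and it follows from this inequality together with $B(x)\le b$. So the conditioning multiplies the probability of any event about blue points by at most $1/\mathbb P(B(x)\le b)$.

To bound this factor, mark each blue point with probability $0.02$. With probability at least $e^{-0.02M}$, no marked point lies in $A(x)$. Independently, the unmarked points almost certainly contribute at most $b$, since their contribution has mean at most $0.98$. So the factor is at most $2e^{0.02M}$.

A Poisson sum of nonnegative terms falls $u$ below its mean with probability at most $e^{-u^2/(2\,\mathrm{Var})}$. Here $MB(x)$ has mean at least $0.999M$ and variance at most $2M$. The count in claim 2 is Poisson with mean at least $0.9M$. Without conditioning, claims 1 and 2 thus fail with probability at most $e^{-0.039M}$ and $e^{-0.08M}$. This proves both.

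Let $N$ be the number of red points in $A(x)$. By Markov's inequality,
$$\mathbb P(N>\nu M,\ R(x)\le\delta)\le e^{-3M}\,\mathbb E\exp\sum_{a\in A(x)\text{ red}}\Big(\frac4\nu-\frac{\phi_a(x)}\delta\Big)\le e^{-3M},$$
because each point contributes a factor of mean at most $2\delta e^{4/\nu}=1$. Dividing by $\pi(x)\ge e^{-2M}$ proves claim 3. □

The *core* of $K^+$ is the set of its points with $R\le\delta$ and $0.6<B\le b+\delta$. The core of $K^-$ is defined with the colors exchanged, so the two cores are disjoint. By (4), Lemma 10 and Markov's inequality, almost certainly
$$\operatorname{vol}\big(K^\pm\setminus\operatorname{core}(K^\pm)\big)/V\ \text{ is negligible}.\tag{6}$$

### 4.2 One Batch of Queries Cannot Tell One Body from Two

**Lemma 11.** *Let $x$ be typical and let $z$ be any fixed point. Given $x\in K^+$, the event $z\in K^-\setminus K^+$ has negligible probability, uniformly in $x$ and $z$.*

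*Proof.* If $|z|>1$, there is nothing to prove. If $\ell(z)>3$, then $z\in K^+$ almost certainly, and by (A6) this remains true after conditioning. So let $z$ be in the shell. The event requires $(b-B(z))_+>(b-R(z))_+$, and hence both $B(z)<b$ and $B(z)<R(z)$.

Let $\theta$ be the angle between $x$ and $z$. Note that the conditioning does not affect points outside $A(x)$.

*Case $\theta\ge C_0/\tau$.* For $a\in A(z)$, put $t=\phi_a(z)$ and $u=\langle a,z\rangle/|z|\le\tau+2(t+1)/\tau$. Then $\langle a,x\rangle/|x|=u\cos\theta+v\sin\theta$, where, for $a\sim\gamma$, $v$ is standard normal and independent of $t$. If $a\in A(x)$ and $\theta\le90^\circ$, then
$$v>\tau\tan(\theta/2)-2(t+1)\cot\theta/\tau\ge C_0/2-2(t+1)/C_0.$$
For $\theta>90^\circ$, membership in $A(x)$ forces $v>\tau$, so the last bound holds too. By (3), the points outside $A(x)$ contribute at least $0.995$ to the mean of $B(z)$. So $B(z)\ge b$ almost certainly.

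*Case $\theta=h/\tau$ with $h<C_0$.* For $a\in A(x)$, put $t=\phi_a(x)$. Then
$$\tau(\langle a,z\rangle-\tau)=\tau^2(k-1)+kt+h'v_a,$$
where $k=|z|\cos\theta/|x|$, $h'=\tau|z|\sin\theta$, and $v_a$ is the coordinate of $a$ in a fixed direction orthogonal to $x$. The conditioning and the events of Lemma 10 involve only the colors and the values $\langle a,x\rangle$. Given these, the $v_a$ are independent standard normal variables. Also
$$0.9\le k\le2,\qquad h/2\le h'\le h,\qquad-0.01-h^2/2\le\tau^2(k-1)\le0.01.$$

If $t\ge0.1$ and $v_a\ge C_0$, then $\phi_a(z)\ge0.08$. By claim 2 of Lemma 10, the blue points of $A(x)$ almost certainly contribute at least $0.02p$ to $B(z)$.

In all cases $\phi_a(z)\le2t+0.01+C_0|v_a|$. By claim 3, the red points of $A(x)$ almost certainly contribute at most $2\delta+0.01\nu+2C_0\nu\le0.003p$ to $R(z)$.

The red and blue contributions from outside $A(x)$ have equal means, and almost certainly differ by at most $0.01p$. So $B(z)>R(z)$ almost certainly. □

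**Proposition 12.** *Let $q=\lfloor e^{c_1\sqrt n}\rfloor$, where $c_1>0$ is a small absolute constant. For any non-adaptive algorithm with at most $q$ random points and $q$ queries, the probabilities of YES on the random inputs $K^+$ and $K^+\cup K^-$ differ by $o(1)$.*

*Proof.* Choose $c_1$ so that $q^{10}$ times each negligible quantity above is $o(1)$. Fix the coins, so that the queries are a function of the random points $x=(x_1,\dots,x_q)$. We may assume that the queries are nonzero and lie in $B_n$.

For a sign vector $s$, let $\mathcal E_s$ be the experiment that draws the Poisson processes and then draws each $x_i$ independently and uniformly from $K^{s_i}$. Input $K^+$ corresponds to $s=(+,\dots,+)$. Let $\mathcal G$ be the event that both bodies have volume $(1\pm q^{-2})V$. By Lemma 9, it has probability $1-o(1)$. By (6), input $K^+\cup K^-$ corresponds to a uniformly random $s$, up to total variation $o(1)$. All the estimates below are uniform in $s$.

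*A planted experiment.* Call $x$ *admissible* if all $x_i$ are typical and their pairwise angles are at least $80^\circ$. Let $O$ be the union of $A(z)\cap A(z')$ over all pairs of random points or queries $z,z'$ at an angle greater than $20^\circ$. By (5), $q\,\omega(O)=o(1)$.

In the experiment $\mathcal I_s$, draw the $x_i$ independently with density $\pi/V$, conditioned on admissibility. Then draw the processes, conditioned on the event $E$ of Lemma 9 and on $O$ being empty.

Take Lebesgue measure times the Poisson law as the reference measure. On the event that $\mathcal G$ and $E$ hold, $x$ is admissible and $O$ is empty, both experiments have density $(1+o(1))V^{-q}$. For $\mathcal E_s$ this follows from $\mathcal G$. For $\mathcal I_s$ it follows from (4) and Lemma 9.

This event has probability $1-o(1)$ under $\mathcal E_s$. Indeed, $E$ always holds, and on $\mathcal G$:

- a given $x_i$ is atypical with probability at most $2e^{-M}$, by (4);
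- a given pair has angle below $80^\circ$ with probability at most $2e^{4M-cn}$, by Lemma 9;
- $x$ is admissible and $O$ is not empty with probability at most $(1+o(1))\sup_x(1-e^{-\omega(O)})e^{q\omega(O)}=o(1)$, by Lemma 9.

So $\mathcal E_s$ and $\mathcal I_s$ are within $o(1)$ in total variation.

*Replacing the answers.* Fix an admissible $x$. A point is *near* $x_i$ if its angle with $x_i$ is at most $20^\circ$. This happens for at most one $i$. Define the *canonical answer* to a query as membership in $K^{s_i}$ if it is near $x_i$, and membership in $K^0$ if it is near no $x_i$.

Suppose $z$ is near $x_i$. Under $\mathcal I_s$, the points in $A(z)\cup A(x_i)$ are distributed as if we had conditioned only on $x_i\in K^{s_i}$ and on $O$ being empty. By (A6), the second condition multiplies probabilities by at most $e^{\omega(O)}$. By Lemma 11 and symmetry, the canonical answer almost certainly equals membership in $K^+\cup K^-$.

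Suppose $z$ is near no $x_i$. Then the points in $A(z)$ are conditioned only on $O$ being empty. If $z$ is in the shell, then almost certainly $R(z),B(z)\ge b$, and the three bodies give the same answer. If $\ell(z)>3$, then $z$ is almost certainly in all three.

So, for either input, all answers are canonical with probability $1-o(1)$.

*Swapping colors.* Let $H_i$ be the union of $A(x_i)$ and the sets $A(z)$ for queries $z$ near $x_i$. For $i\ne j$ we have $H_i\cap H_j\subseteq O$. Swap the colors in the union of the $H_i$ with $s_i=-$. This preserves the Poisson law and carries $\mathcal I_s$ to $\mathcal I_{(+,\dots,+)}$. It also preserves every canonical answer: near $x_i$ the sign changes together with the colors, and $K^0$ ignores colors. Thus the joint law of the random points and the canonical answers under $\mathcal I_s$ does not depend on $s$. □

### 4.3 The Union Is Far from Convex

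**Lemma 13.** *With probability $1-o(1)$, the set $S=K^+\cup K^-$ is not $\frac15$-convex.*

*Proof.* By Lemma 9 and (6), we may assume that each core has volume $(1+o(1))V$ and that the rest of $S$ has volume $o(V)$. Suppose that $K$ is convex and
$$\operatorname{vol}(S\Delta K)\le\operatorname{vol}(S)/5=(0.4+o(1))V.$$
Then $K$ contains compact subsets $Y^+,Y^-$ of the two cores, each of volume at least $(0.6-o(1))V$. By the Brunn–Minkowski inequality, the set $(Y^++Y^-)/2\subseteq K$ has at least this volume too.

The functions $R$ and $B$ are convex, so on this set both are at most $(b+2\delta)/2<0.6$. The set therefore misses both cores. Hence $\operatorname{vol}(K\setminus S)\ge(0.6-o(1))V$, a contradiction. □

**Theorem 14.** *There is an absolute $c>0$ such that, for all large $n$ and all $0<\epsilon\le1/5$, every non-adaptive $\epsilon$-tester makes at least $e^{c\sqrt n}$ oracle calls.*

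*Proof.* A tester outputs YES on $K^+$ with probability at least $3/4$. By Lemma 13, it outputs YES on $K^+\cup K^-$ with probability at most $1/4+o(1)$. By Proposition 12, it makes more than $q$ calls. □

## 5 Remaining Questions

For fixed $\epsilon\le1/5$, the logarithm of the non-adaptive complexity lies between $c\sqrt n$ and $O(\sqrt n\log^2n)$. We do not know the correct power of $\log n$. Theorem 14 makes no claim about adaptive testers.

Step 1 of the enclosing algorithm is a search over $\mathcal D$, and we claim no bound on its running time. Can a body with the guarantees of Proposition 7 be found from random points in time $e^{\tilde O(\sqrt n)}$, for fixed $\epsilon$?

## Appendix

In (A1)–(A3), $K\subseteq\mathbb R^n$ is an isotropic convex body, not necessarily symmetric, and $X\sim\mu_K$ is independent of $G$.

**(A1)** $B_n\subseteq K\subseteq(n+1)B_n$ [14]. Every one-dimensional marginal of $X$ has density at most $1$ [15].

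**(A2)** $\mathbb E\|G\|_K\le C\log n$ [16, Theorem 1.5 and Corollary 1.6].

**(A3)** For $0<t\le c/\log n$, we have $\mathbb P\big(\|\operatorname{Cov}(X\mid tX+G)\|\ge2\big)\le e^{-c/t^2}$ [17, Theorem 61, at time $t^2$].

**(A4)** Let $Y$ have density $e^{-U}$ on a convex set, with $U$ smooth and $\nabla^2U\succ0$. The Brascamp–Lieb inequality [18] states that
$$\operatorname{Var}f(Y)\le\mathbb E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle(Y).$$
If the set is $\mathbb R^n$ and $\nabla^2U\preceq\beta I$, the Cramér–Rao inequality gives $\operatorname{Cov}(Y)\succeq I/\beta$ [7, Lemma 2].

**(A5)** Let $e^{-U}$ and $e^{-W}$ be smooth probability densities on $\mathbb R^n$ with finite second moments, $\nabla^2U\preceq\beta I$ and $\nabla^2W\succeq\alpha I\succ0$. There is a convex $\psi$ whose gradient carries the first to the second, and $e^{-U}=e^{-W(\nabla\psi)}\det\nabla^2\psi$ almost everywhere [20]. The map $\nabla\psi$ is $\sqrt{\beta/\alpha}$-Lipschitz ([19]; see [7, Theorem 1]). Applying this with a Gaussian source to Pisier's inequality [21] gives
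$$\mathbb E|f-\mathbb Ef|\le2\alpha^{-1/2}\,\mathbb E|\nabla f|$$
under $e^{-W}$, for locally Lipschitz $f$.

**(A6)** An event for a Poisson process is *decreasing* if it is preserved by deleting points. Any two decreasing events are nonnegatively correlated (the Harris–FKG inequality [22, Theorem 20.4]).
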